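\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rE}{\mathcal{E}}
\newcommand{\rP}{\mathcal{P}}
\newcommand{\rA}{\mathcal{A}}
\newcommand{\rL}{\mathcal{L}}
\newcommand{\rR}{\mathcal{R}}
\newcommand{\rK}{\mathcal{K}}
\newcommand{\bX}{\overline{X}}
\newcommand{\bY}{\overline{Y}}
\newcommand{\bZ}{\overline{Z}}
\newcommand{\conx}{\mathbb{X}_{\alpha,\beta}}
\newcommand{\cony}{\mathbb{Y}_{\beta}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\lin}[1]{\|#1\|_{\mathrm{lin}}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textit{#1}}}
\DeclareMathOperator{\law}{Law}
\DeclareMathOperator{\Err}{Err}
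\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\title{Sharp regularity and moment thresholds for the mean-field equation
of a consensus-based algorithm for min-max problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.}
Huang and Warnett \cite{HW} study the mean-field limit of a consensus-based min-max algorithm for bounded, locally Lipschitz costs. We determine how far two of their hypotheses can be relaxed. First, let the initial densities be Schwartz functions, and let the cost be bounded, Lipschitz in the minimizing variable and continuous with a concave modulus $\omega$ in the maximizing one. We prove that the mean-field equation has a unique solution, to which the particles converge, if $\int_0^1(r\omega(r))^{-1/2}\diff r=\infty$. Whenever this integral is finite, we construct a cost for which uniqueness fails with Gaussian data, in any common dimension $d$ of the two variables. For $d\ge3$ the particles then have no deterministic limit along any subsequence. The same construction rules out the Monte Carlo rate for every non-Lipschitz modulus. Second, for bounded costs whose Lipschitz constant grows with power $s$, we show that $p\ge2$ initial moments guarantee uniqueness if $p\ge 2s+1$ and, for anisotropic noise, only then. For $s>1$ this gives a counterexample to the uniqueness with $s+2$ moments stated in \cite{HW}.

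\section{Introduction}

In a min-max problem one agent chooses a point $x$ to make a cost small, and a second agent replies with a point $y$ that makes it large:
\begin{equation}
\min_{x\in\RR^{d_1}}\max_{y\in\RR^{d_2}}\rE(x,y).\tag{Min-Max}
\end{equation}
Borghi, Huang and Qiu \cite{BHQ} designed a particle method for this problem that requires no derivatives and no convexity. It builds on consensus-based optimization (CBO) \cite{PTTM,CCTT}, in which particles drift towards a weighted average of their positions. Given $\alpha,\beta>0$ and laws $\mu$ on $\RR^{d_1}$ and $\nu$ on $\RR^{d_2}$, the two consensus points are
\begin{equation}\label{eq:cons}
\cony(\nu,x):=\frac{\int y\,e^{\beta\rE(x,y)}\diff\nu(y)}{\int e^{\beta\rE(x,y)}\diff\nu(y)},
\qquad
\conx(\mu,\nu):=\frac{\int x\,e^{-\alpha\rE(x,\cony(\nu,x))}\diff\mu(x)}{\int e^{-\alpha\rE(x,\cony(\nu,x))}\diff\mu(x)}.
\end{equation}
The method moves $N$ pairs $Z^i=(X^i,Y^i)$, with empirical marginals $\rho_t^{X,N}$ and $\rho_t^{Y,N}$, according to
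\begin{equation}\label{eq:cbo}\tag{CBO}
\begin{cases}
\diff X^i_t=-\lambda(X^i_t-m^N_t)\diff t+\sigma D(X^i_t-m^N_t)\diff B^{X,i}_t,\\
\diff Y^i_t=-\lambda(Y^i_t-u^N_t(X^i_t))\diff t+\sigma D(Y^i_t-u^N_t(X^i_t))\diff B^{Y,i}_t,\\
m^N_t=\conx(\rho_t^{X,N},\rho_t^{Y,N}),\qquad u^N_t=\cony(\rho_t^{Y,N},\cdot).
\end{cases}
\end{equation}
Here $\lambda,\sigma>0$, the Brownian motions are independent, and the $Z_0^i$ are i.i.d.\ with law $\rho_0^X\otimes\rho_0^Y$. The noise is anisotropic, $D(z)=\mathrm{diag}(z)$, or isotropic, $D(z)=|z|\,\mathrm{id}$. The associated mean-field equation for $\bZ=(\bX,\bY)$, with the same initial law, is
\begin{equation}\label{eq:mf}\tag{MF CBO}
\begin{cases}
\diff\bX_t=-\lambda(\bX_t-m_t)\diff t+\sigma D(\bX_t-m_t)\diff B^X_t,\\
\diff\bY_t=-\lambda(\bY_t-u_t(\bX_t))\diff t+\sigma D(\bY_t-u_t(\bX_t))\diff B^Y_t,\\
m_t=\conx(\law\bX_t,\law\bY_t),\qquad u_t=\cony(\law\bY_t,\cdot).
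\end{cases}
\end{equation}

\subsection{Motivation}

The convergence guarantee of \cite{BHQ} concerns \eqref{eq:mf}. It applies to the algorithm only when \eqref{eq:mf} describes \eqref{eq:cbo} for large $N$. For CBO with one population, the mean-field limit was proved by compactness in \cite{HQ} and with a rate in \cite{GHV}; recent well-posedness results are in \cite{HLS,Sun}. The paper \cite{BDEZ} gives estimates uniform in time for a different, saddle-point algorithm. For \eqref{eq:cbo} itself, the only such results we know are those of Huang and Warnett \cite{HW}. They consider bounded costs whose Lipschitz constant grows with power $s$. They state well-posedness for initial laws with $s+2$ moments (more than two if $s=0$), and the rate $N^{-1/2}$ when there are enough moments.

A derivative-free method is meant for rough costs, so it is natural to ask whether the Lipschitz condition is needed. We show that the answer is governed by the nesting in \eqref{eq:cons}. The inner consensus integrates the cost against a law, and a smooth law averages out irregularities. The outer consensus evaluates the cost at the single point $y=\cony(\nu,x)$, with no averaging in $y$. An error $q$ in the law of $\bY$ can therefore move $m$ by $\omega(q)$, where $\omega$ is the modulus of continuity in $y$. This error returns only after two integrations in time, because $m$ moves the law of $\bX$, which in turn moves the law of $\bY$. Although \eqref{eq:mf} is a first-order system, its stability is that of the second-order equation
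\begin{equation}\label{eq:ode}
q''=\omega(q).
\end{equation}
We prove the inequality $q''\le C\omega(q)$ for the difference of two mean-field solutions. In an example we prove the opposite inequality for the particle system, starting from its sampling error $N^{-1/2}$. The nesting also multiplies two Lipschitz constants, and this determines the number of moments that are needed.

Second-order Osgood arguments are known for the Vlasov--Poisson system, where they come from Newton's law \cite{Miot,CISS}. The selection of solutions by vanishing noise goes back to \cite{BB}. Examples of non-uniqueness for McKean--Vlasov equations with freely chosen coefficients are in \cite{Sch,BNP}. Here the dynamics is prescribed and only the cost and the initial law can be chosen.

\subsection{Main Results}

We write $z=(x,y)$, $\jp z:=1+|z|$ and $\mu[\psi]:=\int\psi\diff\mu$. The set of laws with a finite $p$th moment is $\rP_p$, and $W_p$ is its Wasserstein distance. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. We use the following assumptions, in which $s\ge0$.
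\begin{enumerate}[leftmargin=4em]
\item[(A1)] The cost $\rE$ is bounded and continuous.
\item[(A2)] $|\rE(z)-\rE(z')|\le C(1+|z|+|z'|)^s\,|z-z'|$.
\item[(A2$_\omega$)] $|\rE(z)-\rE(z')|\le C(1+|z|+|z'|)^s\big(|x-x'|+\omega(|y-y'|)\big)$.
\end{enumerate}
The setting of \cite{HW} is (A1) with (A2). The parameters $\lambda,\sigma,\alpha,\beta>0$ are arbitrary throughout, and both types of noise are allowed unless we say otherwise.

A solution of \eqref{eq:mf} on $[0,T]$ means a strong solution with $\sup_{t\le T}\EE|\bZ_t|<\infty$. Under (A1) the coefficients of \eqref{eq:cbo} are continuous and grow linearly, so weak solutions exist. Our statements hold for any choice of them. Given a solution of \eqref{eq:mf}, let $\bZ^i$ be its copy with the initial value and Brownian motions of $Z^i$. We define the coupling error and the empirical measure on path space by
\[
\Err_{N,p}:=\Big(\frac1N\sum_{i=1}^N\EE\sup_{t\le T}|Z^i_t-\bZ^i_t|^p\Big)^{1/p},
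\qquad Q^N:=\frac1N\sum_{i=1}^N\delta_{Z^i}.
\]

\begin{theorem}[Well-posedness and mean-field limit]\label{thm:pos}
Let $\rho_0^X$ and $\rho_0^Y$ have densities in the Schwartz class. Let (A1) and (A2$_\omega$) hold with a modulus such that
\begin{equation}\label{eq:osg}
\int_0^1\frac{\diff r}{\sqrt{r\,\omega(r)}}=\infty .
\end{equation}
Then, for every $T>0$, \eqref{eq:mf} has exactly one solution, and $\Err_{N,p}\to0$ for all $p\ge1$.
\end{theorem}

Our main example shows that \eqref{eq:osg} cannot be weakened, and that the Monte Carlo rate of \cite[Theorem 1.3]{HW} extends to no modulus beyond the Lipschitz one.

\begin{theorem}[Lower bounds]\label{thm:neg}
Let $d_1=d_2=d\ge1$, let $\rho_0^X$ and $\rho_0^Y$ be standard Gaussian, and let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\to0$. There are a cost satisfying (A1) and (A2$_\omega$) with $s=0$, and a solution of \eqref{eq:mf}, such that the following holds for every $T>0$.
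\begin{enumerate}[label=(\roman*)]
\item $\sqrt N\,\Err_{N,1}\to\infty$.
\item If $\omega(r)=r\log^\gamma(1/r)$ near $0$, with $0<\gamma\le2$, then for some $c>0$ and all large $N$
\[
\Err_{N,1}\ge N^{-1/2}\exp\big(c(\log N)^{\gamma/2}\big).
\]
\item If \eqref{eq:osg} fails, then $\liminf_N\Err_{N,1}>0$ and \eqref{eq:mf} has more than one solution on $[0,T]$. If in addition $d\ge3$, no subsequence of $(Q^N)$ converges in law to a deterministic measure.
\end{enumerate}
\end{theorem}

\begin{remark}
Every modulus that violates \eqref{eq:osg} satisfies $\omega(r)/r\to\infty$, so the two theorems leave no gap. For $\omega(r)=r\log^\gamma(1/r)$ the threshold is $\gamma=2$, whereas the usual Osgood condition stops at $\gamma=1$. At $\gamma=2$ the particles converge, but the error can be as large as $N^{-1/2+c}$. The choice $\gamma=3$, $d=3$ gives a cost that is H\"older continuous of every order below one and for which propagation of chaos fails. We do not prove upper bounds that match (ii).
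\end{remark}

The last theorem returns to (A2) and allows initial laws without densities.

\begin{theorem}[Moment threshold]\label{thm:mom}
Let $T>0$.
\begin{enumerate}[label=(\roman*)]
\item If (A1) and (A2) hold, $\rho_0^X\in\rP_{2\vee(2s+1)}$ and $\rho_0^Y\in\rP_{2\vee(s+1)}$, then \eqref{eq:mf} has exactly one solution.
\item Let $2\le p<2s+1$, $d_1=2$, $d_2=1$, and let the noise be anisotropic. There are a cost satisfying (A1) and (A2), a law $\rho_0^X\in\rP_p$ and a Gaussian law $\rho_0^Y$ for which \eqref{eq:mf} has two solutions with different laws. Both have continuous consensus points and satisfy $\EE\sup_{t\le T}|\bZ_t|^p<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $s>1$ and $s+2\le p<2s+1$, part (ii) contradicts the uniqueness assertion of \cite[Theorem 1.2]{HW}. The proof given there applies \cite[Corollary 2.5]{HW} with the distance $W_2$, although that corollary requires an exponent of at least $2s+2$. Part (i) shows that the assertion is correct in the rest of its range. This includes all initial laws admitted in the mean-field estimate \cite[Theorem 1.3]{HW}.
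\end{remark}

\subsection{Paper structure}

Section \ref{sec:lem} contains the general tools. The central one is Lemma \ref{lem:delay}, which produces the second integration in \eqref{eq:ode}. Theorems \ref{thm:pos}, \ref{thm:neg} and \ref{thm:mom} are proved in Sections \ref{sec:pos}, \ref{sec:neg} and \ref{sec:mom}. Positive constants $c,C$ may change from line to line and never depend on $N$.

\section{Necessary Lemmas}\label{sec:lem}

\subsection{Frozen dynamics, existence and compactness}

We say that a process $Z$ has \emph{centre} $v$, where $v$ is progressively measurable, if
\[
\diff Z_t=-\lambda(Z_t-v_t)\diff t+\sigma D(Z_t-v_t)\diff B_t .
\]
Let $Z,Z'$ have centres $v,v'$, the same initial value and the same noise. For $n\ge2$ the Burkholder--Davis--Gundy and Gr\"onwall inequalities give
\begin{equation}\label{eq:basic}
\begin{split}
\EE\sup_{r\le t}|Z_r|^n&\le C\,\EE|Z_0|^n+C\int_0^t\EE|v_r|^n\diff r,\\
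\EE\sup_{r\le t}|Z_r-Z'_r|^n&\le C\int_0^t\EE|v_r-v'_r|^n\diff r .
\end{split}
\end{equation}
The same bounds hold conditionally on the initial data.

A \emph{control} is a pair of bounded continuous maps $m:[0,T]\to\RR^{d_1}$ and $u:[0,T]\times\RR^{d_1}\to\RR^{d_2}$. Its \emph{frozen system} is the pair $(X,Y)$ with initial law $\rho_0^X\otimes\rho_0^Y$ in which $X$ has centre $m_t$ and $Y$ has centre $u_t(X_t)$. Solving first for $X$ and then for $Y$ shows that it has a pathwise unique strong solution.

\begin{lemma}[Continuity of the consensus]\label{lem:cont}
Under (A1) we have $|\conx(\mu,\nu)|\le C\mu[|x|]$ and $|\cony(\nu,x)|\le C\nu[|y|]$. Both maps are jointly continuous when $\rP_1$ carries the distance $W_1$.
\end{lemma}
\begin{proof}
The weights are bounded above and below, which gives the bounds. Let $\nu_n\to\nu$ and $x_n\to x$, and realize these laws by $Y_n\to Y$ in $L^1$. The weights $e^{\beta\rE(x_n,Y_n)}$ are bounded and converge in probability, so $\cony(\nu_n,x_n)\to\cony(\nu,x)$. If also $X_n\to X$ in $L^1$, it follows that $\cony(\nu_n,X_n)\to\cony(\nu,X)$ in probability. The same argument then applies to $\conx$.
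\end{proof}

Hence the consensus points $(m,u)$ of a solution of \eqref{eq:mf} form a control, and this control determines the solution. The next two lemmas use standard arguments; compare \cite{CCTT,HQ,Szn}. The first gives existence for \eqref{eq:mf} when $\Pi_t=\mathrm{id}$.

\begin{lemma}[Existence]\label{lem:ex}
Let (A1) hold and $\rho_0^X,\rho_0^Y\in\rP_2$. Let $\Pi:[0,T]\times\RR^{d_1}\to\RR^{d_1}$ be continuous with $|\Pi_t(v)|\le2+|v|$. There is a control, bounded independently of $\Pi$, whose frozen system satisfies
\[
m_t=\Pi_t\big(\conx(\law X_t,\law Y_t)\big),\qquad u_t=\cony(\law Y_t,\cdot).
\]
\end{lemma}
\begin{proof}
A continuous curve $(\mu_t)$ in $\rP_1(\RR^{d_1+d_2})$ defines a control through these formulas. Map the curve to the laws of the frozen system $Z$. This map is continuous for $\sup_tW_1$, by Lemma \ref{lem:cont} and by \eqref{eq:basic} applied first to $X$ and then to $Y$. It\^o's formula gives
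\[
\tfrac{\mathrm d}{\mathrm dt}\EE[1+|Z_t|^2]\le C_0\big(\EE[1+|Z_t|^2]+\mu_t[1+|z|^2]\big).
\]
For large $C$ the map therefore preserves the set of curves with $\mu_t[1+|z|^2]\le e^{2C_0t}\EE[1+|Z_0|^2]$ and $W_1(\mu_t,\mu_r)\le C|t-r|^{1/2}$. This set is convex and compact, and Schauder's theorem applies.
\end{proof}

\begin{lemma}[Uniqueness implies convergence]\label{lem:comp}
Let (A1) hold and let the initial laws have all moments. If \eqref{eq:mf} has only one solution on $[0,T]$, then $\Err_{N,p}\to0$ for all $p\ge1$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:cont}, \eqref{eq:basic} and Gr\"onwall's inequality give, uniformly in $i$ and $N$,
\begin{equation}\label{eq:mom}
\EE\sup_{t\le T}|Z^i_t|^n\le C_n,\qquad \EE|Z^i_t-Z^i_r|^4\le C|t-r|^2 .
\end{equation}
By Kolmogorov's criterion, $(Q^N)$ is tight in $\rP_2(C([0,T];\RR^{d_1+d_2}))$. For $Q$ in this space, let $\rL^Q_t$ be the generator of the frozen system whose control consists of the consensus points of the marginals of $Q$. Take $\varphi\in C_c^\infty$, $r<t$ and a bounded continuous function $\Phi$ of the path up to time $r$. The functional
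\[
F(Q):=Q\Big[\Phi\cdot\Big(\varphi(z_t)-\varphi(z_r)-\int_r^t\rL^Q_\tau\varphi(z_\tau)\diff\tau\Big)\Big]
\]
is continuous by Lemma \ref{lem:cont}. Moreover $\EE|F(Q^N)|^2\le C/N$, since $F(Q^N)$ is an average of orthogonal stochastic integrals. Using countably many such functionals, we see that any limit $Q$ in law almost surely solves the martingale problem for $\rL^Q$. By pathwise uniqueness for the frozen system, $Q$ is the law of a solution of \eqref{eq:mf}.

Thus $Q^N\to\law\bZ$ in probability. By Lemma \ref{lem:cont}, $m^N_t\to m_t$, and $u^N_t\to u_t$ locally uniformly, both in probability. Now apply \eqref{eq:basic} first to $X^i-\bX^i$ and then to $Y^i-\bY^i$, using \eqref{eq:mom} for uniform integrability.
\end{proof}

\subsection{Response of the laws to a change of the consensus}

Put $a_k(z)=z_k^2$ for anisotropic noise and $a_k(z)=|z|^2$ for isotropic noise. A process with centre $v$ has the generator
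\[
\rA_v=-\lambda(z-v)\cdot\nabla+\frac{\sigma^2}2\sum_ka_k(z-v)\,\partial_k^2 .
\]
Both types of noise can be realized by an affine flow. In the isotropic case let $\mathsf B$ be a square matrix of independent Brownian motions, and in the anisotropic case keep only its diagonal. Then $\mathrm d\mathsf B\,z$ has the same covariance as $D(z)\diff B$, so we may use it in all statements about laws. Let $G$ solve $\mathrm dG=(-\lambda\diff t+\sigma\diff\mathsf B)G$ with $G_r=\mathrm{id}$. Since $\mathrm d\mathsf B\diff\mathsf B=\mathrm{id}\diff t$, we have $\mathrm d(G^{-1})=G^{-1}((\lambda+\sigma^2)\diff t-\sigma\diff\mathsf B)$. By It\^o's formula, the process started from $z$ at time $r$ is
\begin{equation}\label{eq:flow}
Z_t=G_t(z+I_t),\qquad I_t=\int_r^t\mathrm d(G_\tau^{-1})\,v_\tau .
\end{equation}
If $v$ is bounded, all moments of $G$, $G^{-1}$ and $I$ are bounded.

A \emph{test function} is a smooth function whose derivatives of all orders grow at most polynomially. We set
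\[
\lin\psi:=\sup_z\frac{|\psi(z)|}{\jp z},\qquad
\|g\|_*:=\sum_{j=0}^2\int\jp z^2|\nabla^jg(z)|\diff z .
\]
For a deterministic continuous centre $v$, let $S^v_{r,t}$ be the transition operator.

\begin{lemma}[One population]\label{lem:one}
Let $g$, $\nabla g$ and $\nabla^2g$ be integrable against every polynomial, let $\psi$ be a test function, and let $v,v'$ be deterministic continuous centres bounded by $M$. With $C$ depending on $M$,
\begin{align}
\Big|\int g\,(\rA_{v_r}-\rA_{v'_r})\psi\diff z\Big|&\le C\|g\|_*\lin\psi\,|v_r-v'_r|,\label{eq:ibp}\\
\Big|\int g\,(S^v_{r,t}-S^{v'}_{r,t})\psi\diff z\Big|&\le C\|g\|_*\lin\psi\int_r^t|v_\tau-v'_\tau|\diff\tau.\label{eq:one}
\end{align}
\end{lemma}
\begin{proof}
The coefficients of $\rA_{v_r}-\rA_{v'_r}$ are affine in $z$. They and their derivatives are bounded by $C\jp z|v_r-v'_r|$. Moving all derivatives off $\psi$ gives \eqref{eq:ibp}.

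By \eqref{eq:flow} we have $\lin{S^v_{r,t}\psi}\le C\lin\psi$, and the adjoint is
\[
(S^v_{r,t})^*g(z)=\EE\big[|\det G_t|^{-1}g(G_t^{-1}z-I_t)\big].
\]
Differentiating and substituting $z=G_t(z_0+I_t)$ yields $\|(S^v_{r,t})^*g\|_*\le C\|g\|_*$, and similarly for higher weights. Now \eqref{eq:one} follows from \eqref{eq:ibp} and Duhamel's formula
$S^v_{r,t}-S^{v'}_{r,t}=\int_r^tS^v_{r,\tau}(\rA_{v_\tau}-\rA_{v'_\tau})S^{v'}_{\tau,t}\diff\tau$.
\end{proof}

We call a control \emph{$M$-regular} if $|m|,|u|\le M$, $|\nabla u_t(x)|\le M\jp x^s$, and all $x$-derivatives of $u$ are bounded and continuous. The frozen system then generates a smooth stochastic flow \cite{Kun}, given by two applications of \eqref{eq:flow}. Its transition operators $P_{r,t}$ preserve test functions and satisfy both Kolmogorov equations on them. The generator is $\rL_{m_t,u_t}$, where
\[
\rL_{v,w}:=\rA_v^{(x)}+\rA_{w(x)}^{(y)}
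\]
and the superscript indicates the variable. The point of the next lemma is the factor $t-r$, which is obtained without using any derivative of $\psi$.

\begin{lemma}[Delayed response]\label{lem:delay}
Let the initial densities be Schwartz functions. Let $f_r$ be the law at time $r$ of the frozen system of an $M$-regular control, and let $P_{r,t}$ belong to a possibly different $M$-regular control. Let the vectors $v,v'$ and the Borel maps $w,w'$ be bounded by $M$. For every test function $\psi$ depending only on $y$,
\[
\big|f_r[(\rL_{v,w}-\rL_{v',w'})P_{r,t}\psi]\big|
\le C\lin\psi\big((t-r)|v-v'|+\|w-w'\|_\infty\big).
\]
The constant depends on the controls only through $M$ and $s$.
\end{lemma}
\begin{proof}
\underline{\textit{Step 1: Regularity of $f_r$.}}
By \eqref{eq:flow}, $X_r=G(X_0+I)$ and $Y_r=H(Y_0+J(X_0))$. Here $G,I,H$ are taken at time $r$, $H$ is the matrix flow of the second population, and
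\[
J(x_0)=\int_0^r\mathrm d(H_\tau^{-1})\,u_\tau\big(G_\tau(x_0+I_\tau)\big).
\]
For each $x_0$ and $n\ge2$, the Burkholder--Davis--Gundy inequality gives $\|J(x_0)\|_{L^n}\le C$ and $\|\nabla J(x_0)\|_{L^n}\le C\jp{x_0}^s$. The map $(X_0,Y_0)\mapsto(X_r,Y_r)$ is triangular, so $f_r$ has the density
\[
f_r(x,y)=\EE\Big[\frac{\rho_0^X(x_0)\,\rho_0^Y(y_0)}{|\det G\,\det H|}\Big],
\qquad x_0=G^{-1}x-I,\quad y_0=H^{-1}y-J(x_0).
\]
Differentiate at most once in $x$ and twice in $y$. This produces derivatives of the initial densities, powers of $G^{-1}$ and $H^{-1}$, and at most one factor $\nabla J(x_0)$. Integrating against a polynomial weight and changing variables to $(x_0,y_0)$ gives a finite bound. In particular, for every $n$,
\begin{equation}\label{eq:freg}
\int\jp x^n\big(\|f_r(x,\cdot)\|_*+\|\nabla_xf_r(x,\cdot)\|_*\big)\diff x\le C_n .
\end{equation}

\step{Step 2: The $x$-derivative of $U:=P_{r,t}\psi$.}
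Let $X^x$ start from $x$ at time $r$, and put $v^x_\tau=u_\tau(X^x_\tau)$, where $u$ now belongs to the control of $P$. Conditioning on the noise of $X$ gives $U(x,\cdot)=\EE S^{v^x}_{r,t}\psi$. Hence $\lin{U(x,\cdot)}\le C\lin\psi$. We also have $\EE|v^x_\tau-v^{x'}_\tau|\le C(\jp x+\jp{x'})^s|x-x'|$. Applying \eqref{eq:one} and letting $x'\to x$, we find for every $g$ as in Lemma \ref{lem:one}
\begin{equation}\label{eq:dx}
\Big|\int g(y)\nabla_xU(x,y)\diff y\Big|\le C(t-r)\jp x^s\|g\|_*\lin\psi .
\end{equation}

\step{Step 3: Conclusion.}
For the terms acting on $y$, apply \eqref{eq:ibp} at each $x$ with $g=f_r(x,\cdot)$. By \eqref{eq:freg} they contribute at most $C\lin\psi\|w-w'\|_\infty$. After one integration by parts, the terms acting on $x$ equal
\[
\sum_k\iint g_k\,\partial_{x_k}U\diff y\diff x,\qquad
g_k=\lambda(v_k-v'_k)f_r-\frac{\sigma^2}2\partial_{x_k}\big((a_k(x-v)-a_k(x-v'))f_r\big).
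\]
Apply \eqref{eq:dx} with $g=g_k(x,\cdot)$ and then \eqref{eq:freg}. The result is at most $C\lin\psi(t-r)|v-v'|$.
\end{proof}

\section{Proof of Theorem \ref{thm:pos}}\label{sec:pos}

By Lemmas \ref{lem:ex} and \ref{lem:comp}, only uniqueness remains. Take two solutions with controls $(m,u)$, $(m',u')$ and laws $f_t$, $f'_t$. Let $\xi^X_t$ be the supremum of $|(f_t-f'_t)[\psi]|$ over smooth compactly supported $\psi=\psi(x)$ with $\lin\psi\le1$. Define $\xi^Y_t$ in the same way. These are weighted total variation distances, so they also control Borel functions of linear growth. Put
\[
q_t:=\int_0^t(t-r)|m_r-m'_r|\diff r .
\]

\step{Step 1: From the laws to the consensus.}
By \eqref{eq:cons}, (A1) and (A2$_\omega$), and since $u,u'$ are bounded and all moments are finite,
\begin{equation}\label{eq:lc}
\|u_t-u'_t\|_\infty\le C\xi^Y_t,\qquad
|m_t-m'_t|\le C\xi^X_t+C\omega(\|u_t-u'_t\|_\infty).
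\end{equation}
For the same reasons $u_t$ and $u'_t$ are locally Lipschitz, with gradients bounded by $C\jp x^s$.

\step{Step 2: From the consensus to the laws.}
Estimate \eqref{eq:one} with $g=\rho_0^X$ gives
\begin{equation}\label{eq:xiX}
\xi^X_t\le C\int_0^t|m_r-m'_r|\diff r .
\end{equation}
Suppose for the moment that both controls are $M$-regular, and let $P$ belong to $(m,u)$. It\^o's formula gives $(f'_t-f_t)[\psi]=\int_0^tf'_r[(\rL_{m'_r,u'_r}-\rL_{m_r,u_r})P_{r,t}\psi]\diff r$. By Lemma \ref{lem:delay},
\begin{equation}\label{eq:xiY}
\xi^Y_t\le Cq_t+C\int_0^t\|u_r-u'_r\|_\infty\diff r .
\end{equation}
In general we mollify $u$ and $u'$ in $x$. The resulting controls are $M$-regular with a fixed $M$, and $\|u_r-u_r'\|_\infty$ does not increase. Their frozen systems converge by \eqref{eq:basic}, so \eqref{eq:xiY} holds in the limit.

\step{Step 3: The second-order inequality.}
Since $q$ is nondecreasing, \eqref{eq:lc}, \eqref{eq:xiY} and Gr\"onwall's inequality give $\|u_t-u'_t\|_\infty\le Cq_t$. By concavity, $\omega(Cq)\le C\omega(q)$ for $C\ge1$. A second application of Gr\"onwall's inequality, with \eqref{eq:lc} and \eqref{eq:xiX}, gives
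\[
q''_t=|m_t-m'_t|\le C\omega(q_t),\qquad q_0=q'_0=0 .
\]
Multiply by $q'_t\ge0$ and integrate to get $q'_t\le C\sqrt{q_t\,\omega(q_t)}$. If $q_t>0$ for some $t$, then $\int_0^{q_t}(r\omega(r))^{-1/2}\diff r\le Ct$, which contradicts \eqref{eq:osg}. So $q\equiv0$. The controls coincide, and therefore so do the solutions. \qed

\section{Proof of Theorem \ref{thm:neg}}\label{sec:neg}

The cost has two active regions in $x$. In the first, the inner consensus is approximately proportional to $x$, so a displacement of the $X$-particles moves the $Y$-particles. In the second, the inner consensus sits at a cusp of the cost, so a displacement $q$ of the $Y$-particles moves the outer consensus by about $\omega(q)$. We follow the sampling error around this loop.

\step{Step 1: The cost.}
Put $\theta:=1/(40(d+2))$. We first replace $\omega(r)$ by $\min\{\omega(r),r^{1-\theta},1\}$, and then by the average of $\omega(\tau r)$ against a smooth probability density in $\tau$ supported in $(\frac12,1)$. The result is a smaller modulus that still satisfies $\omega(r)/r\to\infty$. It still violates \eqref{eq:osg} in case (iii), and in case (ii) it is comparable to the original near $0$. So we may assume
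\begin{equation}\label{eq:om}
\omega(r)\le\min\{r^{1-\theta},1\},\qquad|\omega^{(j)}(r)|\le C_j\,\omega(r)\,r^{-j}.
\end{equation}
The cusp is
\[
h(y):=\omega(|y|)\quad\text{if }d\le2,\qquad
h(y):=\omega(|y|)\frac{y_1y_2y_3}{|y|^3}\quad\text{if }d\ge3,\qquad h(0):=0.
\]
For $0<|y|\le|y'|$, concavity gives
\[
|h(y)-h(y')|\le\omega(|y-y'|)+C\omega(|y|)\min\{1,|y-y'|/|y|\}\le C\omega(|y-y'|).
\]
Let $g(y):=g_0(|y|)\,y$ with $0\ne g_0\in C_c^\infty((1,2))$ and $0\le g_0\le\frac12$. Let $\zeta$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ for $|x|\le\frac12$ and to $0$ for $|x|\ge1$. Put $\phi(x):=x\,\zeta(x/R)/(8R)$. The part of $\rA_v-\rA_0$ that is linear in $v$ is
\[
\mathcal D_v:=\lambda v\cdot\nabla-\frac{\sigma^2}2\sum_k(v\cdot\nabla a_k(x))\,\partial_k^2 .
\]
The linear map $v\mapsto\rho_0^X[\mathcal D_v\phi]$ commutes with all signed permutations of the coordinates, so it is $k_0\,\mathrm{id}$ for a scalar $k_0$. By dominated convergence, $8Rk_0\to\lambda$ as $R\to\infty$. We fix $R$ with $k_0>0$.

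Consider the open convex cone
\[
\rK:=\big\{v\in\RR^d:\ \min\nolimits_kv_k>|v|/(2\sqrt d)\big\}.
\]
Fix $x_*$ with $|x_*|>R+3$ such that the closed ball $B(x_*,2)$ lies in $\rK$. Let $\chi\not\equiv0$ be smooth and odd, with $|\chi|\le1$, supported in $B(x_*,1)\cup B(-x_*,1)$ and nonnegative on $B(x_*,1)$. Note that $\phi\chi=0$. For $0\le\epsilon\le\frac18$ we define
\begin{equation}\label{eq:cost}
\rE(x,y):=\frac1\beta\log\big(1+\phi(x)\cdot g(y)-\epsilon\chi(x)h(y)\big).
\end{equation}
The argument of the logarithm lies in $[\frac78,\frac98]$. Hence (A1) and (A2$_\omega$) hold with $s=0$. The value of $\epsilon>0$ is fixed in Step 6. Until then, no constant depends on $\epsilon$.

\step{Step 2: The symmetric solution.}
For any $\nu\in\rP_1$,
\begin{equation}\label{eq:inner}
\cony(\nu,x)=\frac{\nu[y]+\nu[yg^\top]\phi(x)-\epsilon\chi(x)\nu[yh]}{1+\phi(x)\cdot\nu[g]-\epsilon\chi(x)\nu[h]} .
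\end{equation}
For $\epsilon=0$ the cost is Lipschitz, and Theorem \ref{thm:pos} gives a unique solution for all times. Let $f_t$ be its law. The problem is invariant under $(x,y)\mapsto(Ox,Oy)$ for every signed permutation $O$, so $f_t$ is invariant too. Therefore
\begin{gather*}
f_t[x]=f_t[y]=f_t[g]=f_t[yh]=0,\qquad f_t[yg^\top]=\kappa_t\,\mathrm{id},\\
m_t=0,\qquad u_t=\kappa_t\phi,
\end{gather*}
where $\kappa$ is continuous, $0\le\kappa_t\le2$ and $\kappa_0>0$.

The same process solves \eqref{eq:mf} for $\epsilon>0$. Indeed, \eqref{eq:inner} still gives $u_t=\kappa_t\phi$. Since $|u_t|\le\frac14$ and $u_t=0$ on $\supp\chi$, we have $\rE(x,u_t(x))=0$ for all $x$. So the outer consensus is $f_t[x]=0$. This is the solution named in the theorem. Its control is $M$-regular with $s=0$, and we write $\rL_t$ and $P_{r,t}$ for its generator and transition operators.

\step{Step 3: Linearization of the particle system.}
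The error increases with $T$, so for lower bounds we may take $T\le1$ small. Let $\mu_t$ and $\bar\mu_t$ be the empirical measures of $(Z^i_t)$ and $(\bZ^i_t)$, and put $\nu_t:=\mu_t-\bar\mu_t$. Define
\begin{gather*}
L_t:=N^{-1/2}+\sup_{r\le t}\big(|m^N_r|+\|u^N_r-u_r\|_{C^1}\big),\\
\Delta_r:=\rL_{m^N_r,u^N_r}-\rL_r,\qquad
\rR_t\psi:=\int_0^tf_r[\Delta_rP_{r,t}\psi]\diff r .
\end{gather*}
The process $L$ is adapted and nondecreasing, and it is continuous by \eqref{eq:inner}. We use the norms $|\psi|_{j,n}:=\max_{i\le j}\sup_z\jp z^{-n}|\nabla^i\psi(z)|$. A supremum over an empty set of times is $0$.

\begin{lemma}\label{lem:linz}
Let $N^{-1/2}\le\ell\le1$. For Lipschitz functions and for test functions $\psi$, respectively,
\[
\EE\sup_{t:\,L_t\le\ell}|\nu_t[\psi]|\le C\,\mathrm{Lip}(\psi)\,\ell,\qquad
\EE\sup_{t:\,L_t\le\ell}|\nu_t[\psi]-\rR_t\psi|\le C|\psi|_{5,1}\,\ell^{1+40\theta}.
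\]
\end{lemma}
\begin{proof}
Replace $(m^N_t,u^N_t)$ by $(0,u_t)$ at all times with $L_t>\ell$, both in the particle equations and in $\Delta_t$. This changes nothing while $L_t\le\ell$. We keep the notation and estimate the modified system on all of $[0,T]$. Its particles have bounded moments. Since $u_t$ is Lipschitz, \eqref{eq:basic} gives $\EE\sup_t|Z^i_t-\bZ^i_t|^n\le C_n\ell^n$. This proves the first bound.

For a law on $\RR^n$ with a bounded moment of order $n+5$, the empirical measure of $N$ independent samples has mean squared $W_2$-error at most $CN^{-2/(n+4)}$ \cite{HK}. With $n=2d$ we obtain
\[
\big(\EE W_2^2(\mu_r,f_r)\big)^{1/2}\le C\ell+CN^{-1/(2d+4)}\le C\ell^{40\theta}.
\]
Let $U_r$ be deterministic test functions with $|U_r|_{3,3}\le1$. The coefficients of $\Delta_r$ and their gradients are bounded by $C\ell\jp z$. Hence $|\Delta_rU_r|_{1,4}\le C\ell$, and the Cauchy--Schwarz inequality gives
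\begin{equation}\label{eq:rem}
\EE\big|(\mu_r-f_r)[\Delta_rU_r]\big|\le C\ell^{1+40\theta}.
\end{equation}
The martingale part $M$ of $\nu_r[U_r]$ is an average of $N$ orthogonal stochastic integrals. Their integrands are bounded by $C(\jp{Z^i_r}+\jp{\bZ^i_r})^4(|Z^i_r-\bZ^i_r|+\ell)$. Doob's inequality gives
\begin{equation}\label{eq:mart}
\EE\sup_r|M_r|\le C\ell N^{-1/2}\le C\ell^2 .
\end{equation}

Write $\mathcal N_t\psi:=\nu_t[\psi]-\rR_t\psi$. The derivatives of the frozen flow have moments bounded uniformly in the starting point, so $P_{r,t}$ is bounded for $|\cdot|_{3,3}$. For a test function $\Phi$ and a fixed $t$, It\^o's formula with $U_r=P_{r,t}\Phi$ and $\nu_0=0$ gives $\mathcal N_t\Phi=\int_0^t(\mu_r-f_r)[\Delta_rU_r]\diff r+M_t$. Thus
\begin{equation}\label{eq:fixed}
\EE|\mathcal N_t\Phi|\le C|\Phi|_{3,3}\,\ell^{1+40\theta}.
\end{equation}
To handle the supremum in time, apply It\^o's formula with $U_r=\psi$, and insert $P_{r,t}\psi=\psi+\int_r^tP_{r,\tau}\rL_\tau\psi\diff\tau$ into $\rR_t\psi$. This yields
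\[
\mathcal N_t\psi=\int_0^t\Big(\mathcal N_r(\rL_r\psi)+(\mu_r-f_r)[\Delta_r\psi]\Big)\diff r+M_t .
\]
Since $|\rL_r\psi|_{3,3}\le C|\psi|_{5,1}$, the claim follows from \eqref{eq:rem}--\eqref{eq:fixed}.
\end{proof}

\step{Step 4: An event of positive probability.}
We track the six Lipschitz functions
\[
x,\qquad\chi(x)^2,\qquad y,\qquad g(y),\qquad yg(y)^\top,\qquad yh(y).
\]
Only the last one is not smooth. For $\eta=\ell^{8\theta}$ put $\psi_\ell(y):=yh(y)(1-\zeta(y/\eta))$. By \eqref{eq:om} we have $|\nabla^j(yh)|\le C\omega(|y|)|y|^{1-j}$, and so
\[
\lin{\psi_\ell}\le1,\qquad|\psi_\ell|_{5,1}\le C\eta^{-4},\qquad\mathrm{Lip}(yh-\psi_\ell)\le C\eta^{1/2}.
\]
Lemma \ref{lem:linz} then gives $\EE\sup_{L_t\le\ell}|\nu_t[yh]-\rR_t\psi_\ell|\le C\ell^{1+4\theta}$.

Fix a dyadic number $\ell_0\le\frac12$. Apply Markov's inequality at height $\ell^{1+3\theta}$ and sum over the dyadic $\ell\in[N^{-1/2},\ell_0]$. Outside an event of probability $C\ell_0^\theta$, the following holds for all $t$ with $L_t\le\ell_0$:
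\begin{equation}\label{eq:good1}
|\nu_t[\psi]-\rR_t\psi|\le CL_t^{1+3\theta},\qquad
|\nu_t[yh]-\rR_t\psi_\ell|\le CL_t^{1+3\theta}.
\end{equation}
Here $\psi$ is any of the first five functions, and $\ell$ is the dyadic number in $[L_t,2L_t)$.

Next let $\xi_t[\psi]:=\sqrt N(\bar\mu_t-f_t)[\psi]$. For Lipschitz $\psi$, independence gives $\EE|\xi_0[\psi]|^2\le C$ and $\EE|\xi_t[\psi]-\xi_r[\psi]|^4\le C|t-r|^2$. By Kolmogorov's chaining argument, $\EE\sup_{t\le T}|\xi_t[\psi]-\xi_0[\psi]|^4\le CT^2$. The vector $\xi_0[y]$ is standard Gaussian. Let $4p_0>0$ be the probability that all its coordinates exceed $2$. For a fixed large $K$ and all small $T$, with probability at least $2p_0$,
\begin{equation}\label{eq:good2}
\min_k\xi_t[y_k]\ge1,\qquad|\xi_t[\psi]|\le K\qquad\text{for all $t\le T$ and all six $\psi$.}
\end{equation}
For small $\ell_0$, the event $\Omega_N$ on which \eqref{eq:good1} and \eqref{eq:good2} hold has probability at least $p_0$. From now on we argue pathwise on $\Omega_N$. The letter $\delta$ denotes deterministic quantities that are as small as we wish, uniformly in $\epsilon$, once $T$ and $\ell_0$ are small and $N$ is large.

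\step{Step 5: Upper bounds.}
Define
\[
q_t:=N^{-1/2}+\int_0^t(t-r)|m^N_r|\diff r\le L_t,\qquad
b_t:=\sum_{\psi\in\{y,\,g,\,yg^\top,\,yh\}}|(\mu_t-f_t)[\psi]| .
\]
Formula \eqref{eq:inner} and $\phi\chi=0$ give $\|u^N_t-u_t\|_{C^1}\le Cb_t$. Whenever $\|u^N_t\|_\infty\le1$ we have $g(u^N_t)=0$. The weight in the outer consensus is then
\[
V_t(x):=\big(1-\epsilon\chi(x)h(u^N_t(x))\big)^{-\alpha/\beta},
\]
and, since $u_t=0$ on $\supp\chi$,
\begin{equation}\label{eq:outer}
\mu_t[V_t]\,m^N_t=\mu_t[x]+F_t,\qquad F_t:=\mu_t[x(V_t-1)],\qquad|F_t|\le C\omega(b_t).
\end{equation}
At time $0$ we have $\mu_0=\bar\mu_0$, so \eqref{eq:good2} and \eqref{eq:outer} give $L_0<\ell_0$ for large $N$. Thus $\{t\le T:L_t\le\ell_0\}$ is an interval $[0,t_*]$ with $t_*>0$, and \eqref{eq:outer} holds on it. Let $t\le t_*$.

By Lemma \ref{lem:delay}, $|\rR_t\psi|\le C\lin\psi(q_t+\int_0^tb_r\diff r)$ for test functions of $y$. Together with \eqref{eq:good1}, \eqref{eq:good2} and Gr\"onwall's inequality, this gives
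\begin{equation}\label{eq:b}
b_t\le C\big(q_t+L_t^{1+3\theta}\big).
\end{equation}
For $\psi\in\{x,\chi^2\}$ the direct bound $|\rR_t\psi|\le CTL_t$ gives
\begin{equation}\label{eq:x}
|(\mu_t-f_t)[\psi]|\le KN^{-1/2}+\delta L_t .
\end{equation}
Insert these estimates into \eqref{eq:outer} and into the definition of $L_t$. Since $r\le C\omega(r)$ on $[0,1]$,
\[
L_t\le C\omega(q_t)+C\omega\big(L_t^{1+3\theta}\big)+\delta L_t .
\]
As $(1-\theta)(1+3\theta)\ge1+\theta$, the middle term is at most $CL_t^{1+\theta}\le\delta L_t$. We conclude that $L_t\le C\omega(q_t)$, and hence $L_t^{1+3\theta}\le Cq_t^{1+\theta}\le\delta q_t$. We return to \eqref{eq:b} and \eqref{eq:x}, and use $N^{-1/2}=o(\omega(N^{-1/2}))$ and $f_0[\chi^2]>0$. Altogether,
\begin{equation}\label{eq:upper}
\begin{gathered}
L_t\le C\omega(q_t),\qquad L_t^{1+3\theta}\le\delta q_t,\qquad b_t\le C_1q_t,\\
|\mu_t[x]|\le\delta\,\omega(q_t),\qquad\mu_t[\chi^2]\ge\tfrac12f_0[\chi^2].
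\end{gathered}
\end{equation}
The constants $C$ and $C_1$ do not depend on $\epsilon$, $T$ or $\ell_0$.

\step{Step 6: The feedback is positive.}
The drift of $Y$ is linear, so
\[
P_{r,t}y=e^{-\lambda(t-r)}y+\lambda\int_r^te^{-\lambda(t-\tau)}\kappa_\tau\,S^0_{r,\tau}\phi(x)\diff\tau .
\]
It follows that
\[
f_r[\Delta_rP_{r,t}y]=\lambda e^{-\lambda(t-r)}f_r[u^N_r-u_r]
+\lambda\int_r^te^{-\lambda(t-\tau)}\kappa_\tau\,f_r\big[(\rA_{m^N_r}-\rA_0)S^0_{r,\tau}\phi\big]\diff\tau .
\]
The integral of the first term over $r\in[0,t]$ is at most $CTq_t$. By \eqref{eq:flow}, $S^0_{r,\tau}\phi(x)=\EE\phi(G_\tau x)$. Its first two derivatives are bounded and converge locally uniformly to those of $\phi$ as $T\to0$. Hence $f_r[(\rA_v-\rA_0)S^0_{r,\tau}\phi]$ differs from $k_0v$ by at most $\delta|v|$ when $|v|\le\ell_0$. With $k_1:=\lambda\kappa_0k_0>0$, \eqref{eq:good1} and \eqref{eq:upper} give
\begin{equation}\label{eq:main}
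\Big|\nu_t[y]-k_1\int_0^t(t-r)\,m^N_r\diff r\Big|\le\delta q_t .
\end{equation}

We now put $c_1:=\frac14\min\{1,k_1/(2\sqrt d)\}$ and fix $\epsilon:=\min\{\frac18,c_1/C_1\}$. We claim that for all $t\le t_*$
\begin{equation}\label{eq:claim}
m^N_t\in\rK,\qquad|m^N_t|\ge c\,\omega(q_t),\qquad\min_k\mu_t[y_k]\ge2c_1q_t .
\end{equation}
Since $\rK$ is open and $m^N$ is continuous, it suffices to prove \eqref{eq:claim} at a time $t$ such that $m^N_r\in\rK$ for all $r<t$. At such a time, \eqref{eq:good2} and \eqref{eq:main} give
\[
\mu_t[y_k]\ge N^{-1/2}+\frac{k_1}{2\sqrt d}\big(q_t-N^{-1/2}\big)-\delta q_t\ge2c_1q_t .
\]
Also $\epsilon|\mu_t[yh]|\le c_1q_t$. By \eqref{eq:inner}, for $x\in\supp\chi$ all coordinates of $u^N_t(x)$ lie in $[c_1q_t/2,\,2C_1q_t]$. Therefore $h(u^N_t(x))\ge c\,\omega(q_t)$ on $\supp\chi$. It follows that $V_t-1$ has the sign of $\chi$, and that $|V_t-1|\ge c|\chi|\,\omega(q_t)$. Where $\chi(x)\ne0$, the point $\mathrm{sign}(\chi(x))\,x$ lies in $B(x_*,1)$. Hence
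\[
F_t\in\Lambda\,B(x_*,1),\qquad\Lambda:=\mu_t[|V_t-1|]\ge c\,\omega(q_t).
\]
This $c$ does not depend on $T$ or $\ell_0$, so we can arrange $|\mu_t[x]|\le\Lambda$ in \eqref{eq:upper}. Then \eqref{eq:outer} gives $\mu_t[V_t]m^N_t\in\Lambda B(x_*,2)\subset\rK$. This proves \eqref{eq:claim}. We keep $T$ and $\ell_0$ fixed from now on.

\step{Step 7: Growth of the error.}
On $[0,t_*]$ we have $q''\ge c\,\omega(q)$, with $q_0=N^{-1/2}$ and $q'_0=0$. Multiplying by $q'$ and using concavity,
\[
(q'_t)^2\ge2c\int_{q_0}^{q_t}\omega(r)\diff r\ge c\,(q_t-q_0)\,\omega(q_t).
\]
Separate variables and split the integral at $2q_0$. This gives
\[
\sqrt c\;t_*\le2\sqrt{\frac{q_0}{\omega(q_0)}}+\sqrt2\int_{q_0}^{q_{t_*}}\frac{\diff r}{\sqrt{r\omega(r)}} .
\]
The first term on the right tends to $0$. If $t_*=T$, the integral is therefore bounded below for large $N$. If $t_*<T$, then $L_{t_*}=\ell_0$. In that case $q_{t_*}$ is bounded below by \eqref{eq:upper}, and so is the integral. In both cases $q_{t_*}\ge r_N$, where $r_N$ is defined, for a suitable constant $c_2>0$, by
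\begin{equation}\label{eq:rN}
\int_{N^{-1/2}}^{r_N}\frac{\diff r}{\sqrt{r\omega(r)}}=c_2 .
\end{equation}
For fixed $A>1$, the integral over $[N^{-1/2},AN^{-1/2}]$ tends to $0$ because $\omega(r)/r\to\infty$. Thus $\sqrt N\,r_N\to\infty$. By \eqref{eq:good2} and \eqref{eq:claim}, $\nu_{t_*}[y_1]\ge c_1r_N$ on $\Omega_N$ for large $N$. Hence
\[
\Err_{N,1}\ge p_0c_1r_N ,
\]
on our short interval and on every longer one. This proves (i).

In case (ii), either $r_N\ge N^{-1/4}$, or \eqref{eq:rN} gives $c_2\le C(\log N)^{-\gamma/2}\log(\sqrt N\,r_N)$. Each alternative yields the stated bound.

In case (iii), $r_N\ge r_\infty>0$, where $\int_0^{r_\infty}(r\omega(r))^{-1/2}\diff r=c_2$. So the error stays bounded away from $0$. By Lemma \ref{lem:comp}, the solution of \eqref{eq:mf} is not unique on any interval $[0,T]$.

Finally let $d\ge3$. Then $h$ is odd and $\rE(-z)=\rE(z)$, so $(-Z^i)$ is also a weak solution of \eqref{eq:cbo}. Apply \eqref{eq:claim} to both systems. With probability at least $p_0$, the path $t\mapsto\mu_t[y_1]$ stays positive until it reaches $2c_1r_\infty$. With probability at least $p_0$, it stays negative until it reaches $-2c_1r_\infty$. Two paths of these two kinds differ by at least $2c_1r_\infty$ at the earlier of the two hitting times. If a subsequence of $(Q^N)$ had a deterministic limit, then by \eqref{eq:mom} the path $\mu_\cdot[y_1]$ would converge uniformly in probability to a deterministic path along it. This is impossible, and the proof is complete. \qed

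\section{Proof of Theorem \ref{thm:mom}}\label{sec:mom}

\step{Step 1: Uniqueness.}
Existence in part (i) follows from Lemma \ref{lem:ex}. Let $(X,Y)$ and $(X',Y')$ be two solutions with the same initial value and noise, and with controls $(m,u)$ and $(m',u')$. Put
\[
\gamma_t:=|m_t-m'_t|+\sup_x\jp x^{-s}|u_t(x)-u'_t(x)|,\qquad
\Gamma_t:=\Big(\int_0^t\gamma_r^4\diff r\Big)^{1/4}.
\]
Let $\|\cdot\|_n$ be the $L^n$ norm conditional on $(X_0,Y_0)$. The controls are bounded, so \eqref{eq:basic} gives
\[
\|\jp{X_t}\|_n\le C\jp{X_0},\qquad\|\jp{Y_t}\|_n\le C\jp{Y_0},\qquad\|X_t-X'_t\|_4\le C\Gamma_t,
\]
and the first two bounds also hold for $X'$ and $Y'$. Since $\EE\jp{Y_t}^{s+1}\le C$, assumption (A2) implies $|u_t(x)-u_t(x')|\le C(\jp x+\jp{x'})^s|x-x'|$. By H\"older's inequality and \eqref{eq:basic},
\[
\|u_t(X_t)-u'_t(X'_t)\|_2\le C\jp{X_0}^s(\Gamma_t+\gamma_t),\qquad
\|Y_t-Y'_t\|_2\le C\jp{X_0}^s\,\Gamma_t .
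\]
From \eqref{eq:cons} and the conditional Cauchy--Schwarz inequality we get
\[
\frac{|u_t(x)-u'_t(x)|}{\jp x^s}\le C\,\EE\big[(\jp{Y_t}+\jp{Y'_t})^{s+1}|Y_t-Y'_t|\big]
\le C\,\EE\big[\jp{Y_0}^{s+1}\jp{X_0}^s\big]\Gamma_t .
\]
The last expectation is finite because $X_0$ and $Y_0$ are independent. This improves the earlier bound to $\|u_t(X_t)-u'_t(X'_t)\|_2\le C\jp{X_0}^s\Gamma_t$. Consequently,
\begin{align*}
|m_t-m'_t|&\le C\,\EE\big[(\jp{X_t}+\jp{X'_t})^{s+1}\big(|X_t-X'_t|+|u_t(X_t)-u'_t(X'_t)|\big)\big]\\
&\le C\,\EE\big[\jp{X_0}^{2s+1}\big]\,\Gamma_t .
\end{align*}
Thus $\gamma_t\le C\Gamma_t$, and Gr\"onwall's inequality gives $\gamma\equiv0$. This proves (i).

\step{Step 2: The example and its first solution.}
Fix $p'\in(p,2s+1)$. Let $\PP(|X_0|>r)=r^{-p'}$ for $r\ge1$, and let the direction of $X_0$ be independent of $|X_0|$ and uniform on $\{(\pm1,0),(0,\pm1)\}$. Then $\rho_0^X\in\rP_p$. Let $Y_0$ be standard Gaussian. Write $\pi(r):=\min\{1,\max\{r,0\}\}$, $x_\vee:=\max\{x_1,x_2\}$ and $x_\wedge:=\min\{x_1,x_2\}$. We set $\rE=0$ where $x_1+x_2\le1$, and elsewhere
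\[
e^{\beta\rE(x,y)}:=1-\tfrac14\,\pi(x_1+x_2-1)\Big(\pi\big(x_\vee^s|y|\big)+\pi\big(x_\vee^s\,x_\wedge\big)\,\pi(y)\Big).
\]
The right-hand side lies in $[\frac12,1]$. On the region $x_1+x_2\ge1$ we have $x_\vee\ge\frac12$. For fixed $r$, the derivative of $\pi(x_\vee^sr)$ with respect to $x_\vee$ is therefore at most $s/x_\vee\le2s$. So $\rE$ is locally Lipschitz with $|\nabla\rE|\le C\jp x^s$ almost everywhere, and (A1) and (A2) hold.

Let $X$ and $Y$ both have centre $0$. Since the noise is anisotropic, $X$ stays on the coordinate axes. For $x$ on an axis, $\rE(x,\cdot)$ is even and $\rE(x,0)=0$. The law of $Y_t$ is symmetric, so $\cony(\law Y_t,X_t)=0$. The outer consensus is then $\EE X_t=0$. Hence $(X,Y)$ solves \eqref{eq:mf} with $m\equiv0$.

\step{Step 3: A barrier.}
Put $\vartheta:=(p'-1)/(2s)<1$, and fix $K\ge1$ with $\vartheta(K+\frac12)<K$. For a small $t_0\le\min\{1,T\}$ let $b(t):=\min\{t,t_0-t\}^K$ on $[0,t_0]$, and $b(t):=0$ afterwards. Apply Lemma \ref{lem:ex} with
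\[
\Pi_t(v):=\max\big\{\tfrac12(v_1+v_2),\,b(t)\big\}\,(1,1).
\]
We obtain a frozen system $(X,Y)$ with $m_t=n_t(1,1)$, $n_t\ge b(t)$ and $u_t=\cony(\law Y_t,\cdot)$. Its control is bounded independently of $t_0$. The cost and the law of $X_t$ are invariant under exchanging $x_1$ and $x_2$. Hence $\conx(\law X_t,\law Y_t)=\hat n_t(1,1)$ for a scalar $\hat n_t$, and $n_t=\max\{\hat n_t,b(t)\}$. If we show that $\hat n\ge b$, then $(X,Y)$ solves \eqref{eq:mf} with $m\not\equiv0$.

Let $V_t:=e^{-\alpha\rE(X_t,u_t(X_t))}\in[1,2^{\alpha/\beta}]$. Since $\EE X_{t,k}=\lambda\int_0^te^{-\lambda(t-r)}n_r\diff r\ge0$,
\begin{equation}\label{eq:nhat}
2\,\EE[V_t]\,\hat n_t\ge\EE\big[(X_{t,1}+X_{t,2})(V_t-1)\big].
\end{equation}
The integrand on the right is nonnegative, because $V_t=1$ unless $X_{t,1}+X_{t,2}>1$. So $\hat n\ge0$, and it remains to treat $0<t<t_0$.

\step{Step 4: The barrier is not active.}
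Put $A:=(\int_0^tn_r^2\diff r)^{1/2}$. Then $c\,t^{K+1/2}\le A\le C\sqrt t$, with constants independent of $t_0$. We condition on the event that $X_0$ has direction $(1,0)$, which has probability $\frac14$. The coordinates $X_{t,1}$ and $X_{t,2}$ are then independent, and $X_{0,2}=0$. By \eqref{eq:basic}, $\EE X_{r,2}^2\le CA^2$ for $r\le t$. The equation for the second coordinate then gives
\[
\Big\|X_{t,2}+\sigma\int_0^tn_r\diff B^X_{r,2}\Big\|_{L^2}\le C\sqrt t\,A .
\]
The stochastic integral, including the factor $\sigma$, is centred Gaussian with variance $\sigma^2A^2$. For small $t_0$, the variable $X_{t,2}$ therefore lies in each of the intervals $[-1,0]$ and $[\sigma A,1]$ with probability at least $\frac18$.

For $x_1\ge3$ and $|x_2|\le1$, the denominator of $u_t(x)$ in \eqref{eq:cons} is at most $1$. The numerator is
\[
\EE\big[Y_t\big(1-\tfrac14\pi(x_1^s|Y_t|)\big)\big]-\tfrac14\,\pi(x_1^sx_2)\,\EE[Y_t\,\pi(Y_t)],
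\]
where the expectations are unconditional. The first term does not depend on $x_2$, and $\EE[Y_t\pi(Y_t)]\ge c$ for small $t_0$. So for each $x_1\ge3$, on at least one of the two intervals of values of $x_2$,
\[
|u_t(x)|\ge c\,\pi(\sigma x_1^sA).
\]
The cost now multiplies this displacement by a second factor $x_1^s$. Let $\varrho:=A^{-1/(2s)}$, which exceeds $3$ for small $t_0$. For $x_1\ge\varrho$ and $x_2$ in that interval, we get $x_1^s|u_t(x)|\ge c$, and hence $e^{-\alpha\rE(x,u_t(x))}-1\ge c$.

By \eqref{eq:flow}, $X_{t,1}=G(|X_0|+I)$ with scalars $G$ and $I$ independent of $X_0$. For small $t_0$ we have $\PP(G\ge\frac12,\,I\ge-1)\ge\frac12$, and so $\PP(X_{t,1}\ge\varrho)\ge c\varrho^{-p'}$. Now \eqref{eq:nhat} and the independence of the two coordinates yield
\[
\hat n_t\ge c\,\varrho^{1-p'}=c\,A^\vartheta\ge c\,t^{\vartheta(K+1/2)}\ge t^K\ge b(t),
\]
provided $t_0$ is small enough. This gives the second solution. Its mean $\EE X_t$ is nonzero for $t>0$, so its law differs from that of the first. Both controls are bounded and continuous, and the moment bound follows from \eqref{eq:basic}. \qed

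\end{document}
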